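# A SQUARE LAW FOR CONDITIONAL FOCUSED MODEL SELECTION IN GAUSSIAN AUTOREGRESSIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The conditional focused information criterion (cFIC) of Hermansen and Hjort aims at the time series model with the smallest mean squared error given the recent history. We determine how close any method can come to this target, for one-step prediction in Gaussian autoregressions with $q$ optional lags, in the local large-sample framework of the criterion. The conditional oracle risk is the smallest conditional mean squared error among the candidates, averaged over the history. For nested models, the minimax limiting risk over parameters with conditional oracle risk at most $r\ge1$ has exact order $\min(r^2,q)$. The best factor in an oracle inequality has order $\sqrt q$. Both orders are attained by the unconditional FIC. We also find the exact order of the nested oracle risk for orthogonalised coefficients decaying as $j^{-\beta}$, with $\beta>1/2$; it changes form at $\beta=(1+\sqrt{17})/4$. With all subsets as candidates and white noise as the narrow model, the conditional oracle risk is bounded on a set where the minimax risk is $q-O(q^{3/4})$. The lower bounds cover all predictors based on the observed series.

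*Key words and phrases.* Autoregressive processes, conditional mean squared error, focused inference, minimax lower bounds, oracle inequalities, random walks avoiding an interval.

## 1. INTRODUCTION AND SUMMARY

A model selection criterion is commonly judged against an oracle, which knows the true risks of the candidates and picks the smallest. For autoregressive order selection with unconditional prediction error, this benchmark can be reached. Shibata (1980) proved that the AIC is asymptotically efficient, Ing & Wei (2005) extended this to prediction of the observed series, and Jirak & Köstenberger (2024) obtained sharp oracle inequalities.

The focused information criterion (FIC) of Claeskens & Hjort (2003) ranks models by their precision for one quantity of interest; see Claeskens & Hjort (2026) for a review, and Claeskens et al. (2007) for autoregressive prediction. Hermansen & Hjort, henceforth HH, observe that a time series focus typically depends on the recent history. They develop two criteria. The unconditional FIC estimates the mean squared error averaged over histories, while the cFIC estimates it for the history at hand. In their Illustration 6.4, with one optional lag, the two targets select the same model, and they expect this to fail in general.

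We ask how much better the conditional target can be, and how much of the difference an improved criterion could deliver. We work with one-step prediction in Gaussian autoregressions, where $q$ optional coefficients are of size $1/\sqrt n$ and $n\to\infty$ with $q$ fixed. Let $r_u$ be the scaled limiting risk of the best fixed model, and $r_c$ that of the oracle which chooses a model for each history. Clearly $r_c\le r_u$. For nested models we prove

$$r_u\le C(1+r_c)^2 \tag{1.1}$$

with an absolute constant $C$, and show that the exponent two is attained. More strongly, the best worst-case risk of any predictor, given that $r_c\le r$ with $r\ge1$, has order $\min(r^2,q)$. No bias correction, smoothing or averaging of the cFIC can therefore guarantee more than (1.1) already gives for the unconditional FIC.

To our knowledge these are the first sharp bounds for this benchmark. They differ in kind from those for other strengthened oracles. Averaging nested regression models improves the oracle risk by at most a constant factor (Peng & Yang, 2022; Cui & Yang, 2026). The unconditional all-subsets oracle can be matched up to a logarithmic factor (Donoho & Johnstone, 1994; Foster & George, 1994). Methods that let the model depend on the point of prediction are given by Yang (2008) and van Ommen (2014). The cost of adaptation for one fixed linear functional is studied by Lepski (1990) and Cai & Low (2005). There the unfavourable parameter can be tailored to the functional, whereas here it must be fixed before the history is drawn.

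The proofs rest on the fact that the conditional biases of nested models form a Gaussian random walk, which the oracle stops when it passes near zero. Walks with identically distributed steps avoiding a fixed bounded set are treated by Vysotsky (2015). Walks with unequal steps avoiding a half-line are treated by Aurzada & Baumgarten (2011) and Denisov et al. (2018). We need unequal steps and an interval that may be much shorter than the steps, and prove the required bounds in the Appendix.

Section 2 describes the extremal example, and Section 3 sets up the limit experiment. The square law is proved in Section 4. Section 5 shows that a polynomial gap also occurs for polynomially decaying coefficients, and Section 6 treats all subsets. Concluding remarks are in Section 7.

## 2. AN AUTOREGRESSION WITH $m+m^2$ LAGS

Consider a Gaussian autoregression with unit innovation variance and coefficients

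$$\sqrt n\,\rho_j=\frac{(m+1-j)^2}{\sqrt m}\quad(j\le m),\qquad \sqrt n\,\rho_j\in[-1,1]\quad(m<j\le m+m^2).$$

Each of the last $m^2$ coefficients ranges over an interval comparable to its standard error. Every predictor therefore has worst-case scaled risk at least of order $m^2$.

A model of order $k\le m$ omits all these lags, which contributes a conditional bias of order up to $m$. As $k$ decreases from $m$, further omitted lags are added to the bias, and they may cancel it. Proposition 4.2 shows that the smallest squared bias among these models has mean $O(m)$. Their variances also have mean at most $m$, so the conditional oracle has risk $O(m)$.

The design of the first $m$ coefficients is a compromise. Small steps let the bias land close to zero, and large steps make it likely to reach zero at all. Theorem 4.1 shows that no other design does better in order of magnitude.

## 3. THE TWO ORACLES

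**3.1. Background material and notation.** We observe $Y_{-n},\dots,Y_{-1}$ from a stationary Gaussian autoregression of order $p+q$, with innovations $\varepsilon_t$ scaled to have variance one. The narrow model is a causal autoregression of order $p\ge0$ with coefficient vector $\rho_0$. The optional coefficients are $\gamma=(\rho_{p+1},\dots,\rho_{p+q})$. Split the history $\mathcal H=(Y_{-1},\dots,Y_{-p-q})$ into its first $p$ and last $q$ entries, $H_0$ and $H_1$. The focus is $\mu=\mathrm E(Y_0\mid\mathcal H)$.

Let $\Gamma$ be the covariance matrix of $\mathcal H$ under the narrow model. It is also the information matrix of the coefficients. The quantities in Section 6 of HH are then

$$\nu=\Gamma_{10}\Gamma_{00}^{-1}H_0-H_1,\qquad Q^{-1}=\Gamma_{11}-\Gamma_{10}\Gamma_{00}^{-1}\Gamma_{01}=\operatorname{Var}\nu .$$

Write $Q^{-1}=R^tR$ with $R$ upper triangular, and put

$$X=-(R^t)^{-1}\nu,\qquad \gamma=R^{-1}\delta/\sqrt n .$$

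Thus $X$ consists of the orthonormalised optional lags, and $\delta$ of their scaled coefficients. If $p=0$, then $R=I_q$, $X_j=Y_{-j}$ and $\delta_j=\sqrt n\rho_j$.

The matrix $G_S$ of HH is the $Q^{-1}$-orthogonal projection on the coordinates in $S$. Hence $RG_SR^{-1}$ is the ordinary coordinate projection when $S=\{1,\dots,k\}$, and for every $S$ when $p=0$. In these cases their limiting conditional mean squared error (6.5), without the term common to all models, becomes

$$\operatorname{mse}(S,\delta,X)=\sum_{j\in S}X_j^2+\Bigl(\sum_{j\notin S}\delta_jX_j\Bigr)^2. \tag{3.1}$$

Until Section 6 the candidates are nested, with $k=0,\dots,q$ optional lags. Write

$$V_k=\sum_{j\le k}X_j^2,\qquad B_k=\sum_{j>k}\delta_jX_j,\qquad T_k=\sum_{j>k}\delta_j^2 .$$

The unconditional and conditional oracle risks are

$$r_u(\delta)=\min_k\,(k+T_k),\qquad r_c(\delta)=\mathrm E\min_k\,(V_k+B_k^2).$$

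The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to positive constants. These are absolute, except in Sections 5 and 6, where they may depend on a decay exponent $\beta$.

**3.2. The limit experiment and general predictors.** In the limit experiment we observe independent $D\sim\mathrm N_q(\delta,I_q)$ and $X\sim\mathrm N_q(0,I_q)$. A predictor is any measurable function $\hat\mu(D,X)$, and

$$\operatorname{risk}(\hat\mu,\delta)=\mathrm E\{\hat\mu(D,X)-X^t\delta\}^2 .$$

Submodel $S$ uses $\sum_{j\in S}X_jD_j$, whose conditional risk is (3.1). The wide model has risk $q$. Up to a common term, the unconditional criterion (6.7) of HH is

$$\operatorname{FIC}(k)=k+\sum_{j>k}(D_j^2-1). \tag{3.2}$$

This is equivalent to the limiting AIC; compare Claeskens & Hjort (2026, Section 3.2). We denote the resulting predictor by $\hat\mu_{\rm FIC}$.

To state lower bounds for the series itself, let $H_0(t)$ and $X(t)$ be $H_0$ and $X$ computed from the history preceding time $t$. Let $P_{n,\delta}$ be the stationary law of

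$$Y_t=\rho_0^tH_0(t)+n^{-1/2}\delta^tX(t)+\varepsilon_t .$$

This exists for large $n$, uniformly over bounded sets of $\delta$. Its optional coefficients are $R^{-1}\delta/\sqrt n$. When $p>0$, the coefficients common to all models differ from $\rho_0$ by $O(n^{-1/2})$. The true focus is $\mu_{\rm true}=\rho_0^tH_0+n^{-1/2}\delta^tX$.

The following lemma uses a standard Bayes argument.

**Lemma 3.1.** *Let $\mathcal B\subset\mathbb R^q$ be a product of closed intervals with half-lengths $h_j\ge0$, and put $b=\sum_jh_j^2/(h_j^2+\pi^2)$. Every predictor in the limit experiment has $\sup_{\delta\in\mathcal B}\operatorname{risk}(\hat\mu,\delta)\ge b$. Also, every sequence $\hat\mu_n=\hat\mu_n(Y_{-n},\dots,Y_{-1})$ satisfies*

$$\liminf_{n\to\infty}\,\sup_{\delta\in\mathcal B}\,n\,\mathrm E_{n,\delta}(\hat\mu_n-\mu_{\rm true})^2\ge b .$$

*Proof.* Give the $\delta_j$ independent priors with densities $h_j^{-1}\cos^2\{\pi(x-c_j)/(2h_j)\}$ on their intervals, where $c_j$ is the midpoint. Use a point mass if $h_j=0$. Call the joint prior $w$. In the limit experiment the coordinates remain independent a posteriori, and $X$ carries no information about them. The Bayes risk is therefore $\sum_j\mathrm E\operatorname{Var}(\delta_j\mid D_j)$.

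The van Trees inequality (Gill & Levit, 1995) bounds each term below by the reciprocal of the sum of the sample and prior information. These are $1$ and $\pi^2/h_j^2$, which proves the first claim.

For the second claim, the likelihood ratio $\Lambda_n(\delta)=dP_{n,\delta}/dP_{n,0}$ satisfies

$$\log\Lambda_n(\delta)=\delta^t\Delta_n-\tfrac12\|\delta\|^2+o_P(1),\qquad \Delta_n=n^{-1/2}\sum_{t=-n+p+q}^{-1}X(t)\varepsilon_t,$$

under $P_{n,0}$, uniformly on $\mathcal B$. Indeed, given the first $p+q$ observations the log-likelihood is quadratic in $\delta$, with $n^{-1}\sum X(t)X(t)^t\to I_q$ in probability. The density ratio of those first observations tends to one uniformly.

Deleting the terms with $t\ge-\sqrt n$ changes $\Delta_n$ by $o_P(1)$. Keeping only the innovations with $t\ge-\sqrt n$ in the causal expansion of $X$ changes $X$ by $o_P(1)$. The two modified vectors are independent. By the martingale central limit theorem, $(\Delta_n,X)$ converges in distribution to two independent standard normal vectors.

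The scaled Bayes risk of $\hat\mu_n$ is at least

$$\mathrm E_{n,0}\min_a\int(a-X^t\delta)^2\Lambda_n(\delta)\,w(d\delta).$$

The minimum equals $I_2-I_1^2/I_0$, where $I_s=\int(X^t\delta)^s\Lambda_n\,dw$. It is nonnegative and converges in distribution to its counterpart in the limit experiment. The mean of that counterpart is the Bayes risk above, so Fatou's lemma completes the proof. $\square$

All our minimax lower bounds come from this lemma. They therefore also hold asymptotically for predictors that use the whole observed series.

**3.3. The bias as a random walk.** The vector $(B_k)$ has the law of $(W(T_k))$, where $W$ is standard Brownian motion. Define

$$M=\min_k\max(k,B_k^2),\qquad \Pi(z)=\Pr(M>z)=\Pr\{B_k^2>z\text{ for all }k\le\min(z,q)\}.$$

Extend $X$ to an infinite independent standard normal sequence. The variables $\zeta_+=\sup_{k\ge0}(V_k-2k)$ and $\zeta_-=\sup_{k\ge0}(k/2-V_k)$ are maxima of random walks with negative drift and exponential moments, so they have finite means. Since

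$$\tfrac12M-\zeta_-\le\min_k(V_k+B_k^2)\le3M+\zeta_+, \tag{3.3}$$

we obtain

$$1+r_c(\delta)\asymp1+\mathrm EM=1+\int_0^\infty\Pi(z)\,dz. \tag{3.4}$$

## 4. THE SQUARE LAW FOR NESTED MODELS

We first bound what the oracle can gain from the history.

**Theorem 4.1.** *For every $q\ge1$ and $\delta\in\mathbb R^q$, we have $r_u(\delta)\lesssim\{1+r_c(\delta)\}^2$.*

*Proof.* Write $U=r_u(\delta)\le q$. We may assume $U\ge4$. Put $m=\lfloor\sqrt U\rfloor\le U/2$. By the definition of $U$,

$$T_k\ge U-k\ge U/2\qquad\text{for }k\le U/2. \tag{4.1}$$

Suppose first that $T_m\ge16m^3$. For $k\le m$ we then have $\Pr(B_k^2\le m)\le\sqrt{m/T_k}\le1/(4m)$. A union bound gives $\Pi(m)\ge1/2$, so $\mathrm EM\ge m/2$.

Suppose next that $T_m<16m^3$. Apply Lemma 8.1 with

$$t=U/2,\qquad u=\sqrt t,\qquad L=25m^2t,\qquad\mathcal T=\{T_k:k\le U/2\}.$$

By (4.1), $\mathcal T\subset[t,\infty)$. Since $L\ge25m^3>T_m$, at most $m$ elements $s$ of $\mathcal T$ exceed $L$, and each has $u/\sqrt s\le1/(5m)$. The lemma gives $\Pi(U/2)\ge1/(1000m)$, so $\mathrm EM\ge U/(2000m)$.

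In both cases $\mathrm EM\gtrsim\sqrt U$, and (3.4) proves the theorem. $\square$

The next result covers the example of Section 2. It restricts the later coefficients only through their sum of squares, which is what makes it useful for lower bounds.

**Proposition 4.2.** *Let $1\le m<q$ and $a>0$. Suppose that*

$$\delta_j=a\,(m+1-j)^2/m^{3/2}\quad\text{for }j\le m,\qquad T_m\le a^2. \tag{4.2}$$

*Then $r_c(\delta)\lesssim m+a^2/m$.*

*Proof.* Let $B_*=\min_{k\le m}|B_k|$. Since $r_c\le m+\mathrm EB_*^2$, it suffices to prove $\mathrm EB_*^2\lesssim a^2/m$. By scaling, take $a=1$.

Given $B_m=x$, the sequence $B_{m-i}$ is a walk starting at $x$ with step standard deviations $s_i=i^2/m^{3/2}$. Fix $u\in[m^{-3/2},1]$. We use Lemma 8.2 with

$$t_0=1,\qquad b_i=s_i+s_i^2/u,\qquad N=\lfloor mu^{2/3}\rfloor\in[1,m].$$

Here $b_1\le2$, $t_i\ge i^5/(5m^3)$ and $b_{i+1}-b_i\le3i/m^{3/2}+15i^3/(m^3u)$. Consequently

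$$\sum_{i<N}\frac{b_{i+1}-b_i}{\sqrt{t_i}}\lesssim\sum_{i<N}i^{-3/2}+\frac{N^{3/2}}{m^{3/2}u}\lesssim1,\qquad\sqrt{t_N}\gtrsim mu^{5/3}.$$

The lemma yields

$$\Pr(B_*>u\mid B_m)\lesssim\frac{1+|B_m|}{mu^{5/3}}. \tag{4.3}$$

As $B_m$ is centred normal with variance at most one,

$$\mathrm E\min(B_*^2,1)\lesssim m^{-3}+\frac1m\int_0^1u^{-2/3}\,du\lesssim\frac1m .$$

Finally $B_*\le|B_m|$, so (4.3) with $u=1$ gives

$$\mathrm E(B_*^2;B_*>1)\lesssim m^{-1}\mathrm E\{B_m^2(1+|B_m|)\}\lesssim 1/m.\qquad\square$$

Taking $a=m$, $q=m+m^2$ and $\delta_j=1$ for $j>m$ gives $r_c\lesssim m$ and $r_u\ge\sum_j\min(1,\delta_j^2)\ge m^2$. Thus Theorem 4.1 is sharp.

For the upper bound on the minimax risk we need a known type of oracle inequality for the AIC; see Kneip (1994) and Birgé & Massart (2001). We include a short proof.

**Lemma 4.3.** *For all $q$ and $\delta$, we have $\operatorname{risk}(\hat\mu_{\rm FIC},\delta)\lesssim1+r_u(\delta)$.*

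*Proof.* Put $\xi=D-\delta$, $\chi_k=\sum_{j\le k}\xi_j^2$ and $\eta_k=\sum_{j>k}\delta_j\xi_j$. Up to a term free of $k$, (3.2) equals

$$F(k)=T_k+2\eta_k+2k-\chi_k,$$

which has mean $k+T_k$. The minimiser $\hat k$ is independent of $X$, so the risk is $\mathrm E(\chi_{\hat k}+T_{\hat k})$. Now

$$\tfrac14(\chi_k+T_k)=F(k)+(\tfrac54\chi_k-2k)+(-2\eta_k-\tfrac34T_k).$$

The maximum of the first bracket on the right has bounded mean, as for $\zeta_+$. The maximum of the second is stochastically bounded by $\sup_{t\ge0}\{2W(t)-3t/4\}$, which has mean $8/3$. Since $\mathrm EF(\hat k)\le r_u(\delta)$, the result follows. $\square$

We can now state the main result. Define

$$\mathcal R(r,q)=\inf_{\hat\mu}\,\sup\{\operatorname{risk}(\hat\mu,\delta):\delta\in\mathbb R^q,\ r_c(\delta)\le r\}.$$

**Theorem 4.4.** *For nested candidate models in the limit experiment, the following hold.*

*(i) $\mathcal R(r,q)\asymp\min(r^2,q)$ for all $r\ge1$ and $q\ge1$.*

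*(ii) For all $q\ge1$,*

$$\inf_{\hat\mu}\,\sup_\delta\frac{\operatorname{risk}(\hat\mu,\delta)}{1+r_c(\delta)}\asymp\sqrt q .$$

*(iii) If $q\to\infty$ and $r/\sqrt q\to\infty$, then $\mathcal R(r,q)/q\to1$.*

*The orders in (i) and (ii) are attained by $\hat\mu_{\rm FIC}$, without knowledge of $r$.*

*Proof.* Lemma 4.3, Theorem 4.1 and $r_u\le q$ give

$$\operatorname{risk}(\hat\mu_{\rm FIC},\delta)\lesssim\min\{(1+r_c)^2,q\}\le\sqrt q\,(1+r_c).$$

This proves the upper bounds in (i) and (ii).

For the lower bound in (i), consider the following box. Its first $m$ coordinates are given by (4.2) with $a=m$, the next $m^2$ range over $[-1,1]$, and the rest are zero. By Proposition 4.2, $r_c\le c_0m$ on this box for an absolute constant $c_0$. Choose

$$m=\bigl\lfloor\min(r/c_0,\sqrt{q/2})\bigr\rfloor.$$

If $m\ge1$, then $m+m^2\le q$, and Lemma 3.1 gives $\mathcal R(r,q)\ge m^2/(1+\pi^2)\gtrsim\min(r^2,q)$. If $m=0$, then $\min(r^2,q)$ is bounded by an absolute constant. We then use the box $[-1,1]\times\{0\}^{q-1}$, on which $r_c\le1$. This proves (i), and taking $r=\sqrt q$ gives the lower bound in (ii).

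For (iii), the wide model gives $\mathcal R\le q$. Fix $A>0$, and use (4.2) with $m=\lceil\sqrt q\rceil$ and $a=A\sqrt q$, letting all later coordinates range over $[-A,A]$. On this box $r_c\lesssim(1+A^2)\sqrt q$, so eventually $r_c\le r$. Lemma 3.1 gives $\liminf\mathcal R(r,q)/q\ge A^2/(A^2+\pi^2)$. Let $A\to\infty$. $\square$

The mean $r_c$ includes rare histories for which the bias never comes near zero. For a typical history the gap can be larger still. Let $r_{\rm med}(\delta)$ be the smallest median of $\min_k(V_k+B_k^2)$.

**Proposition 4.5.** *For all $q$ and $\delta$, we have $r_u\lesssim(1+r_{\rm med})^3$. For every $m\ge256$ and $q=m+m^3$, there is a $\delta$ with $r_u\ge m^3$ and $r_{\rm med}\lesssim m$.*

*Proof.* We may assume $U=r_u\ge512$. With $z=U^{1/3}/8$, (4.1) and a union bound give $\Pr(M\le z)\le2z\sqrt{2z/U}=1/8$. Also $\Pr(\zeta_->8\,\mathrm E\zeta_-)\le1/8$. By (3.3), $r_{\rm med}\ge z/2-8\,\mathrm E\zeta_-$, which proves the first claim.

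For the second, take $\delta_j=40m$ for $j\le m$ and $\delta_j=1$ otherwise, so that $r_u\ge m^3$. Apply Lemma 8.2 given $B_m$, with $t_0=m^3$, $N=m$, $u=1600\sqrt m$ and $b_i=40m+m^{3/2}$. Averaging over $B_m$ gives

$$\Pr\bigl(\min_{k\le m}|B_k|>u\bigr)\le\tfrac18+2/\sqrt m\le\tfrac14 .$$

Since $\Pr(V_m>8m)\le1/8$, we get $r_{\rm med}\le8m+u^2$. $\square$

## 5. POLYNOMIALLY DECAYING COEFFICIENTS

A polynomial gap does not require a specially designed sequence. Consider the standard decay condition

$$(K/j)^\beta\le|\delta_j|\le2(K/j)^\beta\qquad\text{for }j=1,\dots,q, \tag{5.1}$$

where $\beta>1/2$. Up to a constant factor, $K$ is the number of coefficients that exceed their standard errors.

**Theorem 5.1.** *Let $K\ge2$ be an integer, $q\ge2K$ and $\beta_*=(1+\sqrt{17})/4$. Uniformly over (5.1), with constants depending only on $\beta$, we have $r_u(\delta)\asymp K$ and*

$$1+r_c(\delta)\asymp\begin{cases}K^{2/(2\beta+1)},&1/2<\beta<\beta_*,\\[2pt] K^{\beta/(\beta+1)}\log K,&\beta=\beta_*,\\[2pt] K^{\beta/(\beta+1)},&\beta>\beta_*.\end{cases}$$

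*The minimax risk over the class (5.1) has order $K$.*

*Proof.* From (5.1) and $q\ge2K$,

$$T_k\asymp K^{2\beta}k^{1-2\beta}\qquad\text{for }1\le k\le K. \tag{5.2}$$

Hence $K\le\sum_j\min(1,\delta_j^2)\le r_u\le K+T_K\lesssim K$. The minimax claim follows from Lemma 4.3, and from Lemma 3.1 applied to the box of positive sequences in (5.1).

In determining $r_c$ we may assume that $K$ is large. Put

$$m_0=K^{\beta/(\beta+1)},\qquad\alpha=\frac{(\beta+1)(2\beta-1)}{2\beta+1}.$$

For an integer $m\in[m_0,K]$, let $\kappa=(K^{2\beta}/m)^{1/(2\beta+1)}$. Then

$$K^{(2\beta-1)/(2\beta+1)}\le\kappa\le m,\qquad \kappa^{\beta+1/2}=\frac{K^\beta}{\sqrt m},\qquad\Bigl(\frac\kappa m\Bigr)^{\beta-1/2}=\Bigl(\frac{m_0}m\Bigr)^\alpha .$$

We bound $\Pi(m)$ from both sides by multiples of $(m_0/m)^\alpha$.

For the lower bound, suppose $m\le K/2$, so that $T_m\ge K-m\ge m$. Let $l=\lfloor\epsilon\kappa\rfloor$, where $\epsilon\in(0,1)$ depends only on $\beta$. For large $K$ we have $l\ge1$. Take $t=T_m$, $u=\sqrt m$, $L=2T_l$ and $\mathcal T=\{T_k:k\le m\}$. Only indices $k<l$ can have $T_k>L$, and

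$$\sum_{k<l}\frac u{\sqrt{T_k}}\le\frac{l\sqrt m}{\sqrt{T_l}}\lesssim\epsilon^{\beta+1/2}.$$

Choose $\epsilon$ so that the sum is at most $1/5$. Lemma 8.1 gives

$$\Pi(m)\gtrsim\sqrt{T_m/T_l}\asymp(m_0/m)^\alpha\qquad\text{for }m_0\le m\le K/2. \tag{5.3}$$

For the upper bound, we claim that

$$\Pr(M>m\mid B_m)\lesssim\bigl(1+|B_m|/\sqrt{T_m}\bigr)(m_0/m)^\alpha\qquad\text{for }m_0\le m\le K. \tag{5.4}$$

Let $k=\lceil\kappa\rceil\le m$. If $k=m$, the right side is bounded below and the claim is trivial. Otherwise apply Lemma 8.2 to the walk $B_{m-i}$, with $N=m-k$, $t_0=T_m$, $u=\sqrt m$ and $b_i=g_{m+1-i}$, where

$$g_j=2(K/j)^\beta+4(K/j)^{2\beta}/\sqrt m .$$

Then $t_i=T_{m-i}$. We have $0\le g_j-g_{j+1}\lesssim g_j/j$, and (5.2) gives

$$g_j/\sqrt{T_j}\lesssim j^{-1/2}+(\kappa/j)^{\beta+1/2}.$$

It follows that $g_m\lesssim\sqrt{T_m}$ and $\sum_{k<j<m}(g_j-g_{j+1})/\sqrt{T_j}\lesssim1$. The lemma bounds the probability by a multiple of $(\sqrt{T_m}+|B_m|)/\sqrt{T_k}$, which proves (5.4).

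Averaging (5.4) gives $\Pi(m)\lesssim(m_0/m)^\alpha$. Since $M\le\max(K,B_K^2)$, the case $m=K$ also gives

$$\int_K^\infty\Pi(z)\,dz\le\mathrm E(B_K^2;M>K)\lesssim K(m_0/K)^\alpha .$$

Together with (5.3) and the monotonicity of $\Pi$, these bounds show that

$$\mathrm EM\asymp m_0+\int_{m_0}^K(m_0/z)^\alpha\,dz .$$

The right side has order $m_0$ if $\alpha>1$, and $m_0\log K$ if $\alpha=1$. If $\alpha<1$, it has order $m_0^\alpha K^{1-\alpha}=K^{2/(2\beta+1)}$. Finally, $\alpha-1$ has the sign of $2\beta^2-\beta-2$, whose positive root is $\beta_*$. Now use (3.4). $\square$

**Remark 5.2.** The exponent of $K$ is below one for every $\beta>1/2$. It equals $2/3$ at both $\beta=1$ and $\beta=2$, and has its minimum $(\sqrt{17}-3)/2\approx0.56$ at $\beta_*\approx1.28$. Above $\beta_*$ the oracle risk is governed by typical histories. Below $\beta_*$ it is governed by the rare histories for which the oracle pays order $K$.

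## 6. SELECTION AMONG ALL SUBSETS

The framework of HH allows all $2^q$ submodels. Take $p=0$, so that (3.1) holds for each of them, and define

$$r_c^{\rm all}(\delta)=\mathrm E\min_{S\subseteq\{1,\dots,q\}}\operatorname{mse}(S,\delta,X).$$

No analogue of (1.1) holds here, with any function in place of the square. Random subset sums are known to approximate a target very closely; see Lueker (1998). The additional point below is that the bias can be cancelled at bounded expected variance, by adding lags whose observed values are small.

**Theorem 6.1.** *Let $p=0$. For every $\beta>1/2$, $K>0$ and $q\ge1$, every $\delta$ satisfying (5.1) has*

$$r_c^{\rm all}(\delta)\lesssim1+(K/q)^{2\beta}q^{-1/4}, \tag{6.1}$$

*with a constant depending only on $\beta$. Moreover, there is an absolute constant $r_0$ such that, for every $q$,*

$$q-4\pi^2q^{3/4}\le\inf_{\hat\mu}\,\sup_{\delta:\,r_c^{\rm all}(\delta)\le r_0}\operatorname{risk}(\hat\mu,\delta)\le q. \tag{6.2}$$

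*Proof.* Let $I_\ell=\{2^\ell,\dots,2^{\ell+1}-1\}$ for $0\le\ell\le\ell_*$, where $I_{\ell_*}$ is the last such block contained in $\{1,\dots,q\}$. Then $q<2^{\ell_*+2}$. For $\ell\ge-1$, put

$$d_\ell=(K/2^\ell)^\beta,\qquad w_\ell=d_\ell2^{-\ell/8},\qquad Z_j=\delta_jX_j .$$

On $I_\ell$ we have $2^{-\beta}d_\ell\le|\delta_j|\le2d_\ell$. Define

$$A_\ell^\pm=\sum_{j\in I_\ell}|Z_j|\,I\{0<\pm Z_j\le w_\ell\},$$

and call block $\ell$ good if $\min(A_\ell^+,A_\ell^-)\ge\max(|B_{2^\ell-1}|,w_{\ell-1})$.

We first show that bad blocks are rare. For either sign, each $j\in I_\ell$ satisfies $w_\ell/2<\pm Z_j\le w_\ell$ with probability at least $c2^{-\ell/8}$, independently over $j$. By the binomial Chernoff bound, $A_\ell^\pm\ge(c/4)d_\ell2^{3\ell/4}$ except with probability $\exp(-c2^{7\ell/8}/8)$. The variable $B_{2^\ell-1}$ is centred normal with standard deviation $\lesssim d_\ell2^{\ell/2}$, and $w_{\ell-1}\lesssim d_\ell$. Hence

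$$\Pr(\text{block }\ell\text{ is bad})\lesssim\exp(-c'2^{\ell/2}), \tag{6.3}$$

where $c,c'>0$ depend only on $\beta$. Let $\lambda$ be one plus the index of the last bad block, with $\lambda=0$ if there is none. By (6.3), $\mathrm E2^\lambda\lesssim1$.

We now construct $S$. If $\lambda=\ell_*+1$, take the wide model. Otherwise start with $S=\{j:j<2^\lambda\}$, whose bias $\sum_{j\notin S}Z_j$ is $B_{2^\lambda-1}$. Visit the blocks $\ell=\lambda,\dots,\ell_*$ in turn. While the absolute bias exceeds $w_\ell$, add to $S$ an unused $j\in I_\ell$ for which $|Z_j|\le w_\ell$ and $Z_j$ has the sign of the bias.

Each addition reduces the absolute bias by $|Z_j|$ without changing its sign. On entering block $\ell$, the absolute bias is $|B_{2^\ell-1}|$ if $\ell=\lambda$, and at most $w_{\ell-1}$ otherwise. Since the block is good, the supply of suitable indices cannot run out before the absolute bias is at most $w_\ell$. The final squared bias is therefore at most

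$$w_{\ell_*}^2\lesssim(K/q)^{2\beta}q^{-1/4}.$$

It remains to bound the variance. In a block $\ell>\lambda$, the selected $|Z_j|$ sum to at most $w_{\ell-1}$, and each is at most $w_\ell$. Thus

$$\sum_{j\in S\cap I_\ell}X_j^2\le\frac{w_{\ell-1}w_\ell}{(2^{-\beta}d_\ell)^2}\lesssim2^{-\ell/4},$$

which is summable. All other selected indices are below $2^{\lambda+1}$, also when the wide model is used. They contribute at most $V_{2^{\lambda+1}}\le2^{\lambda+2}+\zeta_+$, which has bounded mean. This proves (6.1).

For (6.2), take $\beta=1$ and $K=q^{9/8}$. By (6.1), $r_c^{\rm all}$ is bounded by an absolute constant $r_0$ on the box $\prod_j[K/j,2K/j]$. All half-lengths are at least $q^{1/8}/2$. Lemma 3.1 gives the lower bound $q/(1+4\pi^2q^{-1/4})\ge q-4\pi^2q^{3/4}$. The wide model gives the upper bound. $\square$

In the setting of Theorem 5.1 with $p=0$, the all-subsets conditional oracle thus has bounded risk, while the minimax risk has order $K$.

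## 7. CONCLUDING REMARKS

*A. The cFIC itself.* In the limit experiment, formula (6.8) of HH is, up to a common term,

$$\sum_{j\in S}X_j^2+\Bigl(\sum_{j\notin S}X_jD_j\Bigr)^2-\sum_{j\notin S}X_j^2 .$$

The winner's score cannot exceed the wide model's score $\|X\|^2$. Its prediction is therefore within $\sqrt2\|X\|$ of the wide prediction, whose error is $\mathrm N(0,\|X\|^2)$ given $X$. Hence the post-cFIC risk is at least $q\,\mathrm E(|Z|-\sqrt2)_+^2$ at every $\delta$, where $Z$ is standard normal. Theorem 4.4 identifies the room for improvement with nested models: when $r_c\le r$ and $1\le r\le\sqrt q$, the worst-case risk can be brought down from order $q$ to order $r^2$, and no further.

*B. Other foci.* For the threshold probability $\Pr(Y_0>y\mid\mathcal H)$, the vector $\nu$ is multiplied by $\varphi(y-\rho_0^tH_0)$, where $\varphi$ is the standard normal density. This factor is independent of $X$. The oracle and minimax risks in the limit experiment are therefore all multiplied by the same constant. For $h$-step prediction with $p=0$ and $h\le q$, the derivative of the focus with respect to $\rho_j$ at zero is $Y_{h-1-j}$ for $j\ge h$, and zero otherwise. This gives the same limit problem with $q-h+1$ coordinates.

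*C. Scope.* The constants are uniform in $q$, but $n$ tends to infinity first. We have not shown that (3.1) approximates finite-sample conditional risks when $q$ grows with $n$ at a specified rate. The sharp constants in Theorem 4.4(i) and (ii) remain open, as do candidate lists between the nested and all-subsets cases.

## 8. APPENDIX

The first lemma gives a lower bound for the probability of avoiding an interval. The path is kept above the interval up to a time $L$, after which it is observed too rarely to be caught. We write $\Phi$ for the standard normal distribution function.

**Lemma 8.1.** *Let $W$ be standard Brownian motion, $0<u\le\sqrt t$ and $L\ge2t$. Let $\mathcal T\subset[t,\infty)$ be finite, with $\sum_{s\in\mathcal T,\,s>L}u/\sqrt s\le1/5$. Then*

$$\Pr\{|W(s)|>u\text{ for all }s\in\mathcal T\}\ge\tfrac1{200}\sqrt{t/L}.$$

*Proof.* Let $A_v$ be the event that $W>u$ throughout $[t,v]$, and put $h(y)=2\Phi(y)-1$. By the reflection principle,

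$$\Pr(A_v)=\mathrm E\,h\bigl(\{W(t)-u\}_+/\sqrt{v-t}\bigr).$$

Let $L'=(t+L)/2$. Since $h$ is concave on $[0,\infty)$ and $h(0)=0$, we have $\Pr(A_{L'})\le\sqrt2\Pr(A_L)$. For $s>L$, the increment $W(s)-W(L')$ has variance at least $s/4$. Conditioning at time $L'$ gives

$$\Pr\{A_L,\ |W(s)|\le u\}\le\Pr(A_{L'})\frac{4u}{\sqrt{2\pi s}}\le\frac4{\sqrt\pi}\frac u{\sqrt s}\Pr(A_L).$$

Summing over $s>L$ shows that the required probability is at least $\Pr(A_L)/2$. Restricting to $W(t)>2\sqrt t$ and using concavity again,

$$\Pr(A_L)\ge\{1-\Phi(2)\}\,h(1)\sqrt{t/L}\ge\tfrac1{100}\sqrt{t/L}.\qquad\square$$

The second lemma gives an upper bound. Its proof charges the expected growth of the absolute value of the walk to the probability of entering the interval.

**Lemma 8.2.** *Let $W_i=x+\sum_{l\le i}s_lZ_l$ for $0\le i\le N$, where $s_l>0$ and the $Z_l$ are independent standard normal. Let $u>0$, $t_0>0$ and $t_i=t_0+\sum_{l\le i}s_l^2$. If $b_1\le\dots\le b_N$ and $b_i\ge s_i+s_i^2/u$, then*

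$$\Pr\{|W_i|>u\text{ for }1\le i\le N\}\le\frac{\sqrt{t_0}+2|x|+2b_1}{\sqrt{t_N}}\exp\Bigl\{2\sum_{i=1}^{N-1}\frac{b_{i+1}-b_i}{\sqrt{t_i}}\Bigr\}.$$

*Proof.* We first show that, for all real $y$, all $s>0$ and standard normal $Z$,

$$\mathrm E|y+sZ|-|y|\le(s+s^2/u)\Pr(|y+sZ|\le u). \tag{8.1}$$

With $w=|y|/s$ and $v=u/s$, the left side is $2s\,\mathrm E(Z-w)_+\le2s\varphi(w)$. The probability on the right is

$$2\varphi(w)\int_0^v\cosh(aw)e^{-a^2/2}\,da\ge2\varphi(w)\frac v{1+v}.$$

The last step uses $e^{-a^2/2}\ge(1+a)^{-2}$ on $[0,2]$ and $\int_0^2e^{-a^2/2}\,da>1$. This proves (8.1).

Let $J$ be the first $i\ge1$ with $|W_i|\le u$, and $J=\infty$ if there is none. Put $P_i=\Pr(J>i)$ and $F_i=\mathrm E|W_{i\wedge J}|$. Applying (8.1) at each step and summing by parts,

$$F_i\le|x|+\sum_{l=1}^ib_l(P_{l-1}-P_l)\le|x|+b_1+\sum_{l=1}^{i-1}(b_{l+1}-b_l)P_l. \tag{8.2}$$

Next we show that

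$$\sqrt{t_i-t_0}\,P_i\le2F_i. \tag{8.3}$$

This is a form of the weak-type inequality of Burkholder (1966), and we give the direct argument. Write $W_l=W(t_l-t_0)$ for a Brownian motion starting at $x$, and put $a=\sqrt{t_i-t_0}$. If $|x|\ge a$, then (8.3) follows from $F_i\ge|x|$.

Otherwise let $\tau$ be the minimum of the stopping time $t_{i\wedge J}-t_0$ and the first time at which $|W|=a$. Optional stopping gives

$$\mathrm E|W(\tau)|\le F_i,\qquad\mathrm E\tau\le\mathrm EW(\tau)^2\le aF_i.$$

On $\{J>i\}$, either $|W(\tau)|=a$ or $\tau=a^2$. By Markov's inequality each of these events has probability at most $F_i/a$, which proves (8.3).

Finally, put $y_i=\sqrt{t_i}\,P_i$. Since $\sqrt{t_i}\le\sqrt{t_0}+\sqrt{t_i-t_0}$, (8.2) and (8.3) give

$$y_i\le\sqrt{t_0}+2|x|+2b_1+2\sum_{l=1}^{i-1}\frac{b_{l+1}-b_l}{\sqrt{t_l}}\,y_l .$$

The discrete Gronwall inequality completes the proof. $\square$
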